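# Large and moderate deviations for kernel-type estimators of the mean density of rectifiable random closed sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Camerlenghi and Villa proved large and moderate deviation principles for the kernel-type estimator of the mean density of a Boolean model, and asked whether these extend to other random sets. We answer this question for countably $\mathscr H^n$-rectifiable random closed sets in $\mathbb R^d$, $n<d$, with a locally integrable mean density. Kernels are continuous, radial, compactly supported and, in this summary, positive at the origin. At almost every point $x$, the large deviation lower bound and the lower-tail upper bound hold with the Boolean rate function, with no further hypothesis. At these points the full principle holds for all bandwidths if and only if
$$\mathbb E\exp\{t\,r^{-n}\mathscr H^n(\Theta\cap B_r(x))\}=1+O(r^{d-n})\qquad(r\to0)$$
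for every $t>0$. The moderate deviation principle holds for all bandwidths and scales if and only if the same estimate holds for some $t>0$. We also give necessary and sufficient conditions for a prescribed bandwidth, and a large deviation principle for the rescaled empirical measure. For germ-grain models, explicit conditions on the factorial moments, the intensity and the grains give these principles at every point.

**MSC subject classifications:** 60F10, 60D05, 62G07.

**Keywords and phrases:** Large deviations, moderate deviations, random closed sets, germ-grain models, rectifiability, kernel estimators.

## 1. Introduction

Fibre systems, random surfaces and point patterns are modelled by random closed sets $\Theta\subset\mathbb R^d$ of dimension $n<d$. Their basic first-order characteristic is the *mean density* $\lambda$, defined by $\mathbb E\,\mathscr H^n(\Theta\cap A)=\int_A\lambda(x)\,dx$; see [7, 20]. Given independent copies $\Theta^{(1)},\dots,\Theta^{(N)}$ of $\Theta$, Camerlenghi, Capasso and Villa [3] proposed the estimator
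$$
\widehat\lambda_N(x)=\frac1{Nr_N^d}\sum_{i=1}^N\int_{\Theta^{(i)}}\kappa\Big(\frac{x-y}{r_N}\Big)\mathscr H^n(dy).
$$
If $\Theta$ is a single random point, this is the usual kernel density estimator, whose deviations were studied by Louani [17] and Gao [11].

The closest earlier work is that of Camerlenghi and Villa [6]. Their Theorems 2 and 3 are a large deviation principle (LDP) and a moderate deviation principle (MDP) for $\widehat\lambda_N(x)$ when $\Theta$ is a Boolean model with uniformly regular grains. The proofs use the Laplace functional of the Poisson process. In their Section 6 they ask whether the theorems remain true for more general random sets, such as germ-grain models, or whether Poisson independence is responsible for the form of the rate functions. Related deviation results concern the estimator based on the Minkowski content [4] and single observations of stationary Boolean models [5]. We know of no later work on the question raised in [6].

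We show that the rate functions come from rectifiability alone. At almost every point they are those of an ordinary kernel density estimator in dimension $d-n$, and the law of $\Theta$ enters them only through $\lambda(x)$. The only obstruction is that a single copy of $\Theta$ may put too much mass near $x$. We determine exactly when this obstruction matters, and how much it can lower the upper-tail exponent.

The results contain the two theorems of [6]. They also apply to many non-Poisson germ-grain models, to Poisson–Voronoi tessellations and to nodal sets of stationary entire Gaussian fields. On the other hand, the LDP can fail for Cox germ-grain models with moments of all orders, and we find the exact bandwidth threshold for a family of such models.

The main step is a blow-up argument under the Campbell measure, which replaces the Laplace functional. Its conclusion is a counterpart, for rectifiable sets, of the Poisson limit theorem for superpositions of Grigelionis [12]. The subsequent probabilistic step uses classical tools: truncation, and maximal inequalities of Ottaviani and Hoffmann-Jørgensen type [16, Chapter 6]. Necessary and sufficient conditions for moderate deviations of i.i.d. sums go back to Ledoux [15] and Eichelsbacher and Löwe [9]; for triangular arrays see [18].

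Section 2 fixes the setting and Section 3 states the theorems. Section 4 gives statistical consequences, Section 5 treats examples and Section 6 discusses the scope of the results. The main proofs are collected in Appendix A.

## 2. Preliminaries and notations

### 2.1. Tangent planes and germ-grain models

Throughout, $0\le n<d$ are integers and $m=d-n$. We write $B_r(x)$ for the closed ball, $\nu(g)$ for $\int g\,d\nu$, and $\mathbf G_n$ for the compact space of $n$-dimensional linear subspaces of $\mathbb R^d$. The space $\mathscr M$ of Radon measures on $\mathbb R^d$ carries the vague topology. For a closed set $\Theta$ put
$$
\mu=\mathscr H^n|_\Theta,\qquad \mu_{y,r}(A)=r^{-n}\mu(y+rA).
$$
If $\Theta$ is countably $\mathscr H^n$-rectifiable and $\mu$ is locally finite, then for $\mu$-a.e. $y$ there is an approximate tangent space $\pi_y\in\mathbf G_n$, that is,
$$
\mu_{y,r}\to\mathscr H^n|_{\pi_y}\quad\text{in }\mathscr M\text{ as }r\to0. \tag{1}
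$$
See [1, Theorem 2.83]; the case $n=0$ is trivial. For $g\in C_c(\mathbb R^d)$ and $\pi\in\mathbf G_n$ set $g_\pi(w)=\int_\pi g(w+\theta)\,\mathscr H^n(d\theta)$.

A *germ-grain model* is a random closed set
$$
\Theta=\bigcup_{(\xi,s)\in\Phi}(\xi+Z(s)). \tag{2}
$$
Here $\Phi$ is a point process on $\mathbb R^d\times\mathbf S$, the mark space $\mathbf S$ is Polish, and the compact grain $Z(s)$ depends measurably on $s$. We assume that $\Phi$ has intensity measure $\Lambda=f(\xi,s)\,d\xi\,Q(ds)$, and we denote its $k$th factorial moment measure by $\nu_{[k]}$. The model is *Boolean* if $\Phi$ is Poisson, in which case $\nu_{[k]}=\Lambda^{\otimes k}$.

### 2.2. Tools from large deviation theory

A sequence $X_N$ satisfies the LDP with speed $q_N\to\infty$ and rate function $I$ if
$$
\liminf_N q_N^{-1}\log\mathbb P(X_N\in O)\ge-\inf_OI,\qquad
\limsup_N q_N^{-1}\log\mathbb P(X_N\in F)\le-\inf_FI
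$$
for all open $O$ and closed $F$. The rate function is *good* if its level sets are compact. We use the contraction principle, uniqueness of the rate function and invariance under exponential equivalence [8, Chapter 4], together with the following four results.

**(T1)** [8, Theorem 2.3.6]. Suppose $q_N^{-1}\log\mathbb Ee^{tq_NX_N}\to\Gamma(t)$, where $\Gamma$ is finite and differentiable on $\mathbb R$. Then the LDP holds with the good rate function $\Gamma^*(y)=\sup_t\{ty-\Gamma(t)\}$.

**(T2)** [8, Lemma 2.2.5 and Corollary 2.2.19]. If $Y_i\ge0$ are i.i.d. and $u>\mathbb EY_1$, then
$$N^{-1}\log\mathbb P\Big(\sum_{i\le N}Y_i\ge Nu\Big)\to-\sup_{t\ge0}\{tu-\log\mathbb Ee^{tY_1}\}.$$

**(T3)** Let $\eta_N$ be random Radon measures on a locally compact second countable Hausdorff space. Suppose $q_N^{-1}\log\mathbb Ee^{q_N\eta_N(g)}\to\mathcal J(g)$ for all $g\in C_c$, where $\mathcal J$ is finite and differentiable on finite-dimensional subspaces. Then the LDP holds in the vague topology with the good rate function $\mathcal J^*(\eta)=\sup_g\{\eta(g)-\mathcal J(g)\}$. This is [8, Corollary 4.6.11], restricted by [8, Lemma 4.1.5] to the closed set of positive functionals.

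**(T4)** [13, Theorem 5.15]. Suppose $X_N\to0$ in probability, and that the sum of $N$ independent copies of $X_N$ also tends to $0$ in probability. Then $N\mathbb P(|X_N|>\delta)\to0$ for every $\delta>0$, and the mean and the variance of $X_N1_{\{|X_N|\le1\}}$ are $o(1/N)$.

### 2.3. Notations and assumptions

**Assumptions.**

- $\Theta$ is an a.s. countably $\mathscr H^n$-rectifiable random closed set. The mean of the random measure $\mu$ is locally finite and has a density $\lambda$. (For the measurability of $\mu$ see [21].)
- $\Theta^{(1)},\Theta^{(2)},\dots$ are independent copies of $\Theta$.
- $\kappa$ is a continuous, radially symmetric probability density supported in $B_R(0)$.

These assumptions are in force throughout. A *bandwidth* is a positive sequence with $r_N\to0$ and $v_N:=Nr_N^m\to\infty$. A *moderate scale* is a positive sequence with $b_N/\sqrt{v_N}\to\infty$ and $b_N/v_N\to0$.

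For a fixed point $x$ put
$$
Y_r=\mu_{x,r}(\kappa),\qquad M_r=r^{-n}\mathscr H^n(\Theta\cap B_r(x)),\qquad \eta_N=\frac1{v_N}\sum_{i=1}^N\mu^{(i)}_{x,r_N},
$$
so that $\widehat\lambda_N(x)=\eta_N(\kappa)$.

**Definition 1.** The point $x$ is *regular* if there is a finite measure $\varrho_x$ on $\mathbf G_n$ such that, for all $g\in C_c(\mathbb R^d)$ and all bounded Lipschitz $\varphi:\mathbb R\to\mathbb R$,
$$
\lim_{r\to0}r^{-m}\,\mathbb E\big[\mu_{x,r}(g)\,\varphi(\mu_{x,r}(g))\big]=\int_{\mathbf G_n}\int_{\mathbb R^d}g(w)\varphi(g_\pi(w))\,dw\,\varrho_x(d\pi). \tag{3}
$$

By Fubini's theorem the inner integral equals $\int_{\pi^\perp}g_\pi\varphi(g_\pi)\,d\mathscr H^m$. At regular points we use the version $\lambda(x)=\varrho_x(\mathbf G_n)$ of the mean density. Taking $\varphi=1$ shows that this changes $\lambda$ at most on a null set.

Let $\bar\kappa(z)=\int_{\mathbb R^n}\kappa(\theta,z)\,d\theta$, $z\in\mathbb R^m$, be the marginal kernel, with $\bar\kappa=\kappa$ if $n=0$. Define
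$$
J_x(t)=\lambda(x)\int_{\mathbb R^m}\big(e^{t\bar\kappa(z)}-1\big)dz,\qquad \sigma^2(x)=\lambda(x)\|\bar\kappa\|_2^2,\qquad K=1+\max\bar\kappa .
$$
By radial symmetry, $\kappa_\pi$ restricted to $\pi^\perp$ is an isometric copy of $\bar\kappa$. Hence the rate function in [6, Eq. (8)] is $J_x^*$, and the constant $C_{Var}(x)$ in [6, Eq. (10)] is $\sigma^2(x)$.

Finally, define two exponents in $[0,\infty]$:
$$
\tau(x)=\sup\{t\ge0:\mathbb Ee^{tM_r}=1+O(r^m)\},\qquad \tau_\kappa(x)=\sup\{t\ge0:\mathbb Ee^{tY_r}=1+O(r^m)\},
$$
where $r\to0$. We have $Y_r\le\|\kappa\|_\infty R^nM_{Rr}$. If $\kappa(0)>0$, we also have $Y_r\ge cM_{ar}$ for some $a,c>0$. Therefore
$$
\tau>0\Rightarrow\tau_\kappa>0,\qquad \tau=\infty\Rightarrow\tau_\kappa=\infty,\qquad\text{and both converses hold if }\kappa(0)>0. \tag{4}
$$

## 3. Large and moderate deviations for rectifiable random sets

The first theorem shows that regularity imposes no restriction on the model.

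**Theorem 2 (Regular points).** *Lebesgue-almost every $x\in\mathbb R^d$ is regular. If $\Theta$ is stationary, every point is regular.*

**Theorem 3 (LDP).** *Let $x$ be regular. Consider $\widehat\lambda_N(x)$ with speed $v_N$ and the good rate function $J_x^*$.*

*(a) For every bandwidth, the lower bound holds for all open sets, and the upper bound holds for all closed subsets of $(-\infty,\lambda(x)]$.*

*(b) For a given bandwidth, the LDP holds if and only if*
$$
\mathbb E\exp\{t\,(Y_{r_N}\wedge v_N)\}=1+O(r_N^m)\qquad\text{for every }t>0. \tag{5}
$$

*(c) For every $y>\lambda(x)$,*
$$
\max_{(r_N)}\ \limsup_{N\to\infty}\frac1{v_N}\log\mathbb P\big(\widehat\lambda_N(x)\ge y\big)=-\sup_{0\le t\le\tau_\kappa(x),\ t<\infty}\{ty-J_x(t)\}, \tag{6}
$$
*where the maximum is over all bandwidths.*

*(d) The LDP holds for all bandwidths if and only if $\tau_\kappa(x)=\infty$.*

We say that *the MDP holds* if $(v_N/b_N)(\widehat\lambda_N(x)-\mathbb E\widehat\lambda_N(x))$ satisfies the LDP with speed $b_N^2/v_N$ and rate function $y^2/(2\sigma^2(x))$. When $\sigma^2(x)=0$, this function is understood to be $0$ at the origin and $+\infty$ elsewhere.

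**Theorem 4 (MDP).** *Let $x$ be regular.*

*(a) For a given bandwidth and moderate scale, put $\widehat Y_N=Y_{r_N}\wedge b_N$. The MDP holds if and only if*
$$
\mathbb E\big[\widehat Y_N^2\,e^{t b_N\widehat Y_N/v_N};\,Y_{r_N}>K\big]=o(r_N^m)\qquad\text{for every }t>0 \tag{7}
$$
*and*
$$
N\,\mathbb E(Y_{r_N}-b_N)_+=o(b_N). \tag{8}
$$

*(b) The MDP holds for all bandwidths and all moderate scales if and only if $\tau_\kappa(x)>0$.*

By (4), when $\kappa(0)>0$ the criteria in Theorems 3(d) and 4(b) become $\tau(x)=\infty$ and $\tau(x)>0$. These do not involve the kernel.

The first of these conditions gives more. Let $\mathbf A_n$ be the space of affine $n$-planes, and define on it the Radon measure
$$\zeta_x=\int_{\mathbf G_n}\int_{\pi^\perp}\delta_{z+\pi}\,\mathscr H^m(dz)\,\varrho_x(d\pi).$$
For a Radon measure $\zeta$ on $\mathbf A_n$, let $\operatorname{Ent}(\zeta|\zeta_x)=\int(p\log p-p+1)\,d\zeta_x$ if $\zeta=p\,\zeta_x$, and let it be $+\infty$ if $\zeta$ has no such density.

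**Theorem 5 (LDP for the rescaled empirical measure).** *Let $x$ be regular. Then $\tau(x)=\infty$ if and only if, for every bandwidth, $\eta_N$ satisfies the LDP in $\mathscr M$ with speed $v_N$ and good rate function*
$$
I_x(\eta)=\inf\Big\{\operatorname{Ent}(\zeta|\zeta_x):\ \int_{\mathbf A_n}\mathscr H^n|_E\ \zeta(dE)=\eta\Big\}.
$$

By contraction, $\tau(x)=\infty$ thus yields a joint LDP for any finite family of kernels in $C_c(\mathbb R^d)$, including signed and anisotropic ones.

For germ-grain models the hypotheses can be checked at a prescribed point.

**Theorem 6 (Germ-grain models).** *Let $\Theta$ be as in (2), with countably $\mathscr H^n$-rectifiable grains of finite $\mathscr H^n$-measure. Fix $x\in\mathbb R^d$ and $a>0$. Assume that, for $Q$-a.e. $s$, the function $f(\cdot,s)$ is continuous at $\mathscr H^n$-a.e. point of $x-Z(s)$. Let $\tilde f\ge f$ and $f^*$ be measurable functions such that*
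$$
\sup_{\xi\in B_a(x)-Z(s)}\tilde f(\xi,s)\le f^*(s),\qquad \int\mathscr H^n(Z(s))f^*(s)\,Q(ds)<\infty,
$$
*and put $\tilde\Lambda=\tilde f(\xi,s)\,d\xi\,Q(ds)$.*

*(a) If $\nu_{[2]}\le2\tilde\Lambda^{\otimes2}$, then $x$ is regular and $\lambda(x)=\int\int_{Z(s)}f(x-z,s)\,\mathscr H^n(dz)\,Q(ds)$.*

*(b) Suppose that $\nu_{[k]}\le k!\,\tilde\Lambda^{\otimes k}$ for all $k\ge2$. Let $\gamma$ be measurable, with $\mathscr H^n(Z(s)\cap B_r(y))\le\gamma(s)r^n$ for all $y\in\mathbb R^d$ and $r\le a$. Then $\tau(x)\ge t$ whenever*
$$
\int e^{t\gamma(s)}\mathscr H^n(Z(s))f^*(s)\,Q(ds)<\infty. \tag{9}
$$

For the Boolean models of [6], take $\tilde f=f$ and $a=1/4$. Their assumption (A2) provides $f^*$ and the continuity requirement, and the upper bound in their assumption $(\overline{A1})$ provides a constant $\gamma$. So every $x$ is regular with $\tau(x)=\infty$, and Theorems 2 and 3 of [6] follow. The lower bound in $(\overline{A1})$ is not needed.

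## 4. Statistical properties and confidence intervals

The variance $\sigma^2(x)$ depends on the model only through $\lambda(x)$. It can therefore be estimated without knowing the grains or the dependence structure.

**Corollary 7.** *Let $x$ be regular with $\tau_\kappa(x)>0$, and let $r_N$ be a bandwidth.*

*(a) If $v_N/\log N\to\infty$, then $\widehat\lambda_N(x)\to\lambda(x)$ almost surely.*

*(b) $\sqrt{v_N}\,(\widehat\lambda_N(x)-\mathbb E\widehat\lambda_N(x))$ converges in law to $\mathrm N(0,\sigma^2(x))$.*

*(c) Suppose that $\lambda(x)>0$ and $\mathbb E\widehat\lambda_N(x)-\lambda(x)=o(v_N^{-1/2})$. If $z_\alpha$ is the standard normal quantile of order $1-\alpha/2$, then the interval with endpoints*
$$
\widehat\lambda_N(x)\pm z_\alpha\|\bar\kappa\|_2\sqrt{\widehat\lambda_N(x)/v_N}
$$
*covers $\lambda(x)$ with probability tending to $1-\alpha$.*

*Proof.* Since $J_x'(0)=\lambda(x)$, Theorem 3(a) and (c) give, for each $\delta>0$, a constant $c>0$ such that $\mathbb P(|\widehat\lambda_N(x)-\lambda(x)|\ge\delta)\le e^{-cv_N}$ for large $N$. The Borel–Cantelli lemma proves (a).

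By Lemma 9 below, $r^{-m}\operatorname{Var}Y_r\to\sigma^2(x)$, and $\tau_\kappa>0$ gives $\mathbb EY_r^3=O(r^m)$. Lyapunov's theorem then gives (b) if $\sigma^2(x)>0$, and Chebyshev's inequality gives it otherwise. Part (c) follows from Slutsky's lemma. ∎

For stationary sets the estimator is unbiased, so the bias condition in (c) holds for every bandwidth.

## 5. Examples

### 5.1. Dependent germs and random vectors

Let the marks be i.i.d. and independent of the germs. Suppose the germs have a continuous intensity and correlation functions $\rho_k\le k!\,C^k$ for all $k\ge1$. Suppose also that the grains are rectifiable and satisfy (9), with $f^*=C$, for all $t$. Theorem 6 with $\tilde f=C$ shows that every point is regular with $\tau=\infty$.

The bound on $\rho_k$ holds for each of the following:

- determinantal and permanental processes with bounded kernel, by expanding the determinant or permanent;
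- Gibbs processes with bounded Papangelou conditional intensity, by the Georgii–Nguyen–Zessin formula;
- Cox processes whose random intensity satisfies $\sup_\xi\mathbb Ee^{cW(\xi)}<\infty$ for some $c>0$, by Hölder's inequality.

For a single random point whose density is continuous at $x$, take $Z=\{0\}$ and note that $\nu_{[k]}=0$ for $k\ge2$. This recovers the pointwise principles of [17, 11] for our class of kernels, as anticipated in [6, Section 6].

### 5.2. Poisson cluster processes

Let $n=0$, let the germs be stationary Poisson, and let the typical grain consist of $G$ points. We may take $\gamma=G$, so $\tau\ge t$ whenever $\mathbb E[Ge^{tG}]<\infty$. In particular $\tau=\infty$ for the Matérn cluster process, although no deterministic bound on $\gamma$ exists for it.

Every value $\theta\in(0,\infty)$ of $\tau$ also occurs. Take unit germ intensity, $\mathbb P(G=k)\propto e^{-\theta k}$ for $k\ge1$, and a grain of $G$ distinct points in $B_{1/G}(0)$. Then $\tau\ge\theta$, whereas
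$$\log\mathbb Ee^{\theta M_r}\ge\mathscr H^d(B_{r/2}(0))\,\mathbb E[e^{\theta G}-1;\,G\ge2/r]=\infty .$$
For this Boolean model the MDP always holds. If $\kappa(0)>0$, the LDP with rate function $J_x^*$ fails for some bandwidth.

### 5.3. Poisson–Voronoi tessellations

Let $\Theta$ be the union of the cell boundaries for a stationary Poisson process of nuclei, so that $m=1$. Let $D$ be the distance from $x$ to the nearest nucleus. Any cell meeting $B_r(x)$ has its nucleus in $B_{D+2r}(x)$. Given $D$, the number $U$ of nuclei in this ball other than the nearest one is Poisson, with mean at most $Cr(1+D)^{d-1}$ for $r\le1$.

Every point of $\Theta$ lies on the boundary of at least two cells, so the boundaries of these $U$ cells cover $\Theta\cap B_r(x)$. By convexity each contributes at most $\mathscr H^{d-1}(\partial B_r(x))$. Hence $M_r\le CU$, and
$$
\mathbb Ee^{tM_r}\le\mathbb E\exp\{C_tr(1+D)^{d-1}\}=1+O(r),
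$$
because $\mathbb P(D>u)=e^{-cu^d}$. Thus every point is regular with $\tau=\infty$.

### 5.4. Nodal sets

Let $F$ be a centred stationary Gaussian field on $\mathbb R^d$, $d\ge2$, with unit variance. Assume that $F$ a.s. extends to an entire function on $\mathbb C^d$, as random plane waves and the Bargmann–Fock field do. The set $\Theta=F^{-1}(0)$ is a.s. covered by countably many smooth hypersurfaces, and $m=1$. We show that $\tau=\infty$ by a standard method for counting zeros; compare [2, 19].

Let $S=\sup\{|F(z)|:z\in\mathbb C^d,\ |z-x|\le2\}$. Then $A=(\mathbb ES^2)^{1/2}$ is finite by Fernique's theorem. Fix a line $\ell$ meeting $B_r(x)$, where $r<1$, and let $y$ be its point nearest to $x$. Put $U_\ell=\#(\Theta\cap B_r(x)\cap\ell)$. By Jensen's formula, $U_\ell\ge k$ implies $|F(y)|\le r^kS$.

Write $F(z)=F(y)\,\mathbb E[F(z)F(y)]+\tilde F(z)$, where $\tilde F$ is independent of $F(y)$. The corresponding supremum $\tilde S$ of $|\tilde F|$ satisfies $\mathbb E\tilde S\le2A$ and $S\le A|F(y)|+\tilde S$. If $Ar^k\le1/2$, it follows that
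$$\mathbb P(U_\ell\ge k)\le\mathbb P(|F(y)|\le2r^k\tilde S)\le4Ar^k .$$
The resulting bound is trivial if $Ar^k>1/2$. So $\mathbb Ee^{tU_\ell}=1+O(r)$ for every $t$, uniformly in $\ell$.

By Crofton's formula [10, 3.2.26], $M_r$ is a dimensional constant times an average of the $U_\ell$. Convexity of the exponential gives $\mathbb Ee^{tM_r}=1+O(r)$. In particular the mean measure is locally finite, and Theorems 3–5 apply at every point with $\tau=\infty$.

### 5.5. A sharp threshold for Cox models

Let $\Lambda$ and $Z$ define a Boolean model satisfying the hypotheses of Theorem 6(b) at $x$, with $\tilde f=f$ and constant $\gamma$. Any model of [6] will do. Let $W\ge0$ have mean one and, given $W$, let $\Phi$ be Poisson with intensity measure $W\Lambda$. Assume that
$$
c_1H(u)\le-\log\mathbb P(W>u)\le c_2H(u)\qquad\text{for large }u,
$$
where $c_1,c_2>0$, and either $H(u)=u^\alpha$ with $0<\alpha<1$ or $H(u)=(\log u)^\beta$ with $\beta>1$. Then $W$ has moments of all orders.

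**Proposition 8.** *In this model, suppose that $\lambda(x)>0$. The LDP with speed $v_N$ and rate function $J_x^*$ holds if and only if $v_N=o(H(N))$. The MDP holds if and only if $b_N^2/v_N=o\big(H(b_N/r_N^m)\big)$.*

The proof is in Appendix A.7. For bandwidths of the optimal order $N^{-1/(4+m)}$ found in [3], and $H(u)=u^\alpha$, the LDP holds exactly when $\alpha>4/(4+m)$. For lognormal $W$ it holds exactly when $v_N=o(\log^2N)$. Transitions of this kind are familiar for sums of semiexponential variables; see [14].

## 6. Discussion and concluding remarks

The question of [6] has a two-part answer. Poisson independence plays no role in the form of the rate functions, and the lower-tail estimates hold at almost every point of every set satisfying the Assumptions. The upper-tail estimates do not extend to all germ-grain models. At regular points their validity is decided by (5), (7) and (8), or by $\tau_\kappa(x)$ if all bandwidths are allowed.

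Our results are pointwise in $x$, and we do not treat deviations in the supremum norm. For a general nonstationary set they apply at almost every point; a prescribed point requires a local hypothesis such as that of Theorem 6. When (5) fails, Theorem 3 bounds the upper tail from both sides and identifies the worst case over bandwidths, but it does not give the exact exponent for each individual bandwidth.

## Appendix A: Proofs of the main theorems

### A.1. Proof of Theorem 2

Let $\mathbf C(d\omega,dy)=\mu_\omega(dy)\,\mathbb P(d\omega)$ be the Campbell measure, and let $D\le1$ be a metric for $\mathscr M$. The map $(\omega,y,r)\mapsto\mu_{y,r}$ is measurable, and it is continuous in $r$. The measures $\mathscr H^n|_\pi$ form a compact subset of $\mathscr M$ homeomorphic to $\mathbf G_n$. Hence the set of $(\omega,y)$ at which (1) holds is measurable, $\pi_y$ is measurable on it, and its complement is $\mathbf C$-null. Consequently
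$$
\Delta_j(\omega,y):=\sup_{0<r<1/j}D\big(\mu_{y,r},\mathscr H^n|_{\pi_y}\big)\downarrow0\qquad\mathbf C\text{-a.e.}
$$
The measure $A\mapsto\int1_A(y)\Delta_j\,d\mathbf C$ has a density $\lambda_j\le\lambda$. By dominated convergence, $\lambda_j\downarrow0$ a.e.

Disintegrate the image of $\mathbf C$ under $(\omega,y)\mapsto(y,\pi_y)$ as $dy\,\varrho_y(d\pi)$, with $\varrho_y(\mathbf G_n)=\lambda(y)$. Choose a countable dense set $\mathcal D\subset C(\mathbf G_n)$ containing the constant $1$. Almost every $x$ has the following properties:

- it is a Lebesgue point of every $\lambda_j$, and $\lambda_j(x)\to0$;
- it is a Lebesgue point of $y\mapsto\varrho_y(\chi)$ for every $\chi\in\mathcal D$.

Fix such an $x$. For $L>0$ and $F\in C(B_L(0)\times\mathbf G_n)$ we have, as $r\to0$,
$$
\int_{B_L(0)}\int F(w,\pi)\,\varrho_{x+rw}(d\pi)\,dw\to\int_{B_L(0)}\int F(w,\pi)\,\varrho_x(d\pi)\,dw. \tag{10}
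$$
Indeed, this holds for products $F_1(w)\chi(\pi)$ with $\chi\in\mathcal D$. These products span a dense subspace, and the total masses stay bounded.

Now let $g$ and $\varphi$ be as in (3), with $\operatorname{supp}g\subset B_L(0)$. Writing $w=(y-x)/r$, we have $\mu_{x,r}(g)=\mu_{y,r}(g(w+\cdot))$ for every $y$. Therefore
$$
r^{-m}\mathbb E\big[\mu_{x,r}(g)\varphi(\mu_{x,r}(g))\big]=r^{-d}\int g(w)\,\varphi\big(\mu_{y,r}(g(w+\cdot))\big)\,\mathbf C(d\omega,dy). \tag{11}
$$

The map $(\nu,w)\mapsto\nu(g(w+\cdot))$ is jointly continuous. By compactness of $\mathbf G_n\times B_L(0)$, for each $\beta>0$ there is $\delta>0$ such that
$$|\varphi(\nu(g(w+\cdot)))-\varphi(g_\pi(w))|\le\beta\qquad\text{if }|w|\le L\text{ and }D(\nu,\mathscr H^n|_\pi)<\delta .$$
For $r<1/j$, replacing the factor $\varphi(\cdots)$ in (11) by $\varphi(g_{\pi_y}(w))$ thus changes the integrand by at most $|g(w)|(\beta+2\|\varphi\|_\infty\Delta_j/\delta)$. It changes (11) by at most
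$$
\int|g(w)|\Big(\beta\lambda(x+rw)+\frac{2\|\varphi\|_\infty}{\delta}\lambda_j(x+rw)\Big)dw .
$$
As $r\to0$ this tends to $\|g\|_1\big(\beta\lambda(x)+2\|\varphi\|_\infty\lambda_j(x)/\delta\big)$. Let $j\to\infty$ and then $\beta\to0$; the replacement error is therefore $o(1)$.

After the replacement, (11) is the left side of (10) with $F(w,\pi)=g(w)\varphi(g_\pi(w))$. This proves (3). If $\Theta$ is stationary, the left side of (3) does not depend on $x$, so every point is regular. ∎

### A.2. Two lemmas

In Sections A.2–A.5, $x$ is a fixed regular point, which we omit from the notation.

**Lemma 9.** *As $r\to0$, the following hold.*

*(a) $r^{-m}\mathbb EY_r\to\lambda$, $\ \mathbb E[Y_r;Y_r>K]=o(r^m)$ and $\mathbb P(Y_r>K)=o(r^m)$.*

*(b) If $\varphi_r\to\varphi$ uniformly on $[0,K]$ and $\varphi$ is continuous, then*
$$r^{-m}\mathbb E[Y_r\varphi_r(Y_r);Y_r\le K]\to\lambda\int\bar\kappa\,\varphi(\bar\kappa)\,dz .$$

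*(c) Let $U_r\ge0$ satisfy $\mathbb Ee^{t'U_r}=1+O(r^m)$, possibly only along a sequence. Then, along that sequence, $\mathbb E[U_r^2e^{tU_r};Y_r>K]=o(r^m)$ for $0\le t<t'$.*

*(d) The function $J^{(r)}(t)=r^{-m}\log\mathbb Ee^{tY_r}$ converges to $J(t)$ if $t\le0$ or $t<\tau_\kappa$. For every $t\ge0$, $\liminf J^{(r)}(t)\ge J(t)$.*

*Proof.* By (3) with $g=\kappa$, the finite measures $r^{-m}u\,\mathbb P(Y_r\in du)$ converge weakly to the image of $\lambda\bar\kappa(z)\,dz$ under $\bar\kappa$. The limit has mass $\lambda$ and is carried by $[0,K-1]$. This gives (a) and (b).

For (c), bound the expectation by
$$
L^2e^{tL}\,\mathbb P(Y_r>K)+\Big(\sup_{u>L}\frac{u^2e^{tu}}{e^{t'u}-1}\Big)\mathbb E[e^{t'U_r}-1].
$$
Divide by $r^m$, let $r\to0$, and then let $L\to\infty$.

For (d), part (b) gives $r^{-m}\mathbb E[e^{tY_r}-1;Y_r\le K]\to J(t)$ for every $t$. The contribution of $\{Y_r>K\}$ is nonnegative if $t\ge0$. It is $o(r^m)$ by (a) if $t\le0$, and by (c) if $0<t<\tau_\kappa$. ∎

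The next lemma treats both regimes together. Let $b_N$ be either $v_N$ or a moderate scale. Put $\Gamma(t)=J(t)-\lambda t$ in the first case and $\Gamma(t)=\sigma^2t^2/2$ in the second. Dropping the index $N$, we write
$$
\varepsilon=r_N^m,\quad h=b/v\le1,\quad q=b^2/v=hb,\quad Y=Y_{r_N},\quad\widehat Y=Y\wedge b .
$$
Let $Y_1,\dots,Y_N$ be the copies of $Y$ given by the sample. Put
$$S=\sum_{i\le N}Y_i=v\widehat\lambda_N,\qquad T_k=\sum_{i\le k}(Y_i\wedge b-\mathbb E\widehat Y),\qquad T=T_N .$$
We always take $N$ so large that $b>K$.

**Lemma 10.** *The sequence $(S-\mathbb ES)/b$ satisfies the LDP with speed $q$ and rate function $\Gamma^*$ if and only if (7) and (8) hold.*

*Proof.* Let $\psi(u)=e^u-1-u\ge0$, and define
$$A_N(t)=\frac{\mathbb E\psi(th\widehat Y)}{\varepsilon h^2},\qquad \Gamma_N(t)=\frac1q\log\mathbb Ee^{thT}.$$
Lemma 9(b), applied to $\psi(thu)/(h^2u)$, gives
$$
(\varepsilon h^2)^{-1}\mathbb E[\psi(th\widehat Y);Y\le K]\to\Gamma(t). \tag{12}
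$$
Since $N/q=(\varepsilon h^2)^{-1}$,
$$
\Gamma_N(t)=\frac{\log\big(1+a_N+\varepsilon h^2A_N(t)\big)-a_N}{\varepsilon h^2},\qquad a_N=th\,\mathbb E\widehat Y=O(\varepsilon h). \tag{13}
$$
Thus $\Gamma_N(t)=A_N(t)+O(\varepsilon)$ if $A_N(t)$ is bounded. The right side of (13) is increasing in $A_N(t)$, so in all cases $\limsup A_N(t)\le\limsup\Gamma_N(t)$.

*Sufficiency.* We have $\psi(u)\le u^2e^{|u|}/2$. So (7) and (12) give $A_N(t)\to\Gamma(t)$, and hence $\Gamma_N(t)\to\Gamma(t)$, for all real $t$. By (T1), $T/b$ satisfies the LDP with rate function $\Gamma^*$. Moreover, for every $t>0$,
$$
N\mathbb P(Y>b)\le Nb^{-2}e^{-tq}\,\mathbb E[\widehat Y^2e^{th\widehat Y};Y>K]=o(e^{-tq}). \tag{14}
$$
If no $Y_i$ exceeds $b$, then $S-\mathbb ES=T-N\mathbb E(Y-b)_+$. By (8) and (14), the sequences $(S-\mathbb ES)/b$ and $T/b$ are exponentially equivalent.

*Necessity, step 1: centring.* The good rate function $\Gamma^*$ vanishes only at $0$, so $(S-\mathbb ES)/b\to0$ in probability. Apply (T4) to $X=(Y-\mathbb EY)/b$, which satisfies $\mathbb E|X|\to0$.

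For large $N$, the variable $(\widehat Y-\mathbb EY)/b$ differs from $X1_{\{|X|\le1\}}$ by at most $1_{\{X>1/2\}}$. Its mean and variance are therefore $o(1/N)$. This gives (8), and also $\operatorname{Var}T=o(b^2)$.

By (8), $T\le S-\mathbb ES+o(b)$ with a deterministic error. Since $\Gamma^*(y)\ge ty-\Gamma(t)$, the LDP upper bound yields
$$
\limsup_Nq^{-1}\log\mathbb P(T\ge yb)\le\Gamma(t)-ty\qquad(t>0,\ y\in\mathbb R). \tag{15}
$$

*Step 2: exponential moments.* Fix $t>0$ and let $T^*=\max_{0\le k\le N}T_k$. By Chebyshev's inequality, $\mathbb P(T-T_k\ge-b)\ge1/2$ for all $k$ when $N$ is large. Stopping at the first passage above $Lb$, where $L>0$, gives
$$p:=\mathbb P(T^*>Lb)\le2\,\mathbb P(T\ge(L-1)b).$$
Use (15) with $3t$ in place of $t$, and fix $L$ so large that $\Gamma(3t)-3t(L-1)<-2t(L+1)$. Then $p\le e^{-2t(L+1)q}$ for large $N$.

The increments of $T_k$ are at most $b$, so at its first passage above $Lb$ the walk is at most $(L+1)b$. The strong Markov property and induction give $\mathbb P(T^*>j(L+1)b)\le p^j$ for $j\ge1$. Hence, for large $N$,
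$$
\mathbb E[e^{thT};T>(L+1)b]\le\sum_{j\ge1}e^{t(L+1)q(j+1)}p^j\le2 .
$$

The event $\{T\le0\}$ contributes at most $1$ to $\mathbb Ee^{thT}$. Cover $[0,(L+1)b]$ by finitely many intervals of length $\beta b$. By (15), each contributes at most $\exp\{q(\Gamma(t)+t\beta+o(1))\}$. Since $\Gamma\ge0$ and $\beta>0$ is arbitrary, $\limsup\Gamma_N(t)\le\Gamma(t)$.

*Step 3: conclusion.* It follows that $\limsup A_N(t)\le\Gamma(t)$ for all $t>0$. Comparing with (12), we get $\mathbb E[\psi(th\widehat Y);Y>K]=o(\varepsilon h^2)$ for all $t>0$. A comparison of Taylor coefficients shows that $u^2e^u\le\psi(2u)$ for $u\ge0$, and (7) follows. ∎

### A.3. Proof of Theorem 3

(a) Let $\Omega_N=\{Y_i\le K\text{ for all }i\le N\}$. By Lemma 9(a), $\log\mathbb P(\Omega_N)=o(v)$. Given $\Omega_N$, the $Y_i$ are i.i.d., and Lemma 9(b) gives
$$
\frac1v\log\mathbb E[e^{tS}\mid\Omega_N]=\frac1\varepsilon\log\Big(1+\frac{\mathbb E[e^{tY}-1;Y\le K]}{\mathbb P(Y\le K)}\Big)\to J(t).
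$$
By (T1) the conditional laws satisfy the LDP. The lower bound follows from $\mathbb P(\cdot)\ge\mathbb P(\Omega_N)\,\mathbb P(\cdot\mid\Omega_N)$.

For $y\le\lambda$, Markov's inequality and Lemma 9(d) give
$$\limsup_N v^{-1}\log\mathbb P(\widehat\lambda_N\le y)\le-\sup_{t\le0}\{ty-J(t)\}=-J^*(y),$$
where the last equality uses $J(t)\ge\lambda t$. Apply this to the largest point of the closed set.

(b) Take $b=v$ in Lemma 10. Since $\mathbb E\widehat\lambda_N\to\lambda$ and $\Gamma^*(y)=J^*(y+\lambda)$, the LDP for $\widehat\lambda_N$ is equivalent to (7) and (8). Condition (8) holds automatically, because $N\mathbb E(Y-v)_+\le N\mathbb E[Y;Y>K]=o(v)$. Condition (5) implies (7) by Lemma 9(c). Conversely, (7) implies (5), because
$$\mathbb E[e^{t\widehat Y}-1]\le C_t\,\mathbb EY+\mathbb E[\widehat Y^2e^{t\widehat Y};Y>K].$$

(c) Let $c$ denote the supremum in (6). For every bandwidth, Markov's inequality, Lemma 9(d) and continuity of $J$ show that the upper limit in (6) is at most $-c$.

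If $\tau_\kappa=\infty$, then $c=J^*(y)$, and equality follows from (a). Here we use that $J^*$ is finite and continuous on $(0,\infty)$ if $\lambda>0$, and infinite there if $\lambda=0$.

Suppose now that $\tau_\kappa<\infty$, and put $t_j=\tau_\kappa+1/j$. Then $\limsup_{r\to0}J^{(r)}(t_j)=\infty$. Choose $\rho_j\downarrow0$ such that $J^{(\rho_j)}(t_j)\ge yt_j$ and $\mathbb EY_{\rho_j}<y\rho_j^m$. By convexity, $J^{(\rho_j)}(t)\ge yt$ for $t\ge t_j$. Hence
$$
c_j:=\sup_{t\ge0}\{ty-J^{(\rho_j)}(t)\}=\sup_{0\le t\le t_j}\{ty-J^{(\rho_j)}(t)\}.
$$
Fix $\delta>0$. For large $j$, the intervals $[k\delta,(k+1)\delta]$ with $0\le k\le\tau_\kappa/\delta$ cover $[0,t_j]$. Each $J^{(r)}$ is nondecreasing, so Lemma 9(d) at the points $k\delta$ gives $\limsup c_j\le c+\delta y$. Thus $\limsup c_j\le c$.

By (T2), applied to copies of $Y_{\rho_j}$, we can choose increasing integers $N_j$ such that $N_j\rho_j^m\ge j$ and
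$$
\frac1{N_j\rho_j^m}\log\mathbb P\Big(\sum_{i\le N_j}Y^{(i)}_{\rho_j}\ge N_j\rho_j^my\Big)\ge-c_j-\frac1j .
$$
The bandwidth defined by $r_N=\rho_j$ for $N_j\le N<N_{j+1}$ attains $-c$.

(d) If $\tau_\kappa=\infty$, then (5) holds for every bandwidth. If $\tau_\kappa<\infty$, then $c\le\tau_\kappa y$, whereas $J^*(y)/y\to\infty$ because $J$ is finite. By (c), for large $y$ some bandwidth violates the upper bound on $[y,\infty)$. ∎

### A.4. Proof of Theorem 4

Part (a) is Lemma 10 for moderate scales.

For (b), suppose first that $\tau_\kappa>0$, and fix $0<t_0<\tau_\kappa$. Lemma 9(c) gives $\mathbb E[Y^2e^{t_0Y};Y>K]=o(\varepsilon)$. Since $h\to0$, this implies (7). It also implies (8), because
$$N\mathbb E(Y-b)_+\le Nb^{-1}\mathbb E[Y^2;Y>K]=o(v/b)=o(b).$$

Suppose next that $\tau_\kappa=0$. For each $j$, the quantity $r^{-m}\mathbb E[e^{Y_r/j}-1]$ is unbounded as $r\to0$, while the contribution of $\{Y_r\le K\}$ is bounded. So there are $\rho_j\downarrow0$ with
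$$\mathbb E[Y_{\rho_j}^2e^{Y_{\rho_j}/j};Y_{\rho_j}>K]>\rho_j^m .$$
By monotone convergence, this inequality persists when $Y_{\rho_j}$ is truncated at $N_j\rho_j^m/j$, provided $N_j$ is large. Choose such $N_j$ increasing, with $N_j\rho_j^m\ge j^3$.

For $N_j\le N<N_{j+1}$, set $r_N=\rho_j$ and $b_N=v_N/j$. This defines a bandwidth and a moderate scale for which (7) fails at $t=1$. ∎

### A.5. Proof of Theorem 5

For $g\in C_c(\mathbb R^d)$, the function $\tilde g(E)=\int_Eg\,d\mathscr H^n$ belongs to $C_c(\mathbf A_n)$. Put $\mathcal J(g)=\int(e^{\tilde g}-1)\,d\zeta_x$. This functional is finite and smooth on finite-dimensional subspaces.

We first show that $\mathcal J^*=I_x$. Let $\Pi_N$ be a Poisson process on $\mathbf A_n$ with intensity measure $v_N\zeta_x$. By (T3), $\Pi_N/v_N$ satisfies the LDP with the good rate function
$$
\sup_{F\in C_c(\mathbf A_n)}\Big\{\zeta(F)-\int(e^F-1)\,d\zeta_x\Big\}=\operatorname{Ent}(\zeta|\zeta_x).
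$$
This identity is the usual entropy duality. By approximation, the supremum may be taken over bounded Borel functions with compact support. One then uses truncations of $\log p$ if $\zeta=p\,\zeta_x$, and large multiples of the indicator of a $\zeta_x$-null set otherwise.

The map $\zeta\mapsto\int\mathscr H^n|_E\,\zeta(dE)$ is vaguely continuous. So the image of $\Pi_N/v_N$ satisfies the LDP with rate function $I_x$ by contraction, and with rate function $\mathcal J^*$ by (T3). Uniqueness gives $\mathcal J^*=I_x$.

Suppose that $\tau=\infty$, and let $V_r=\mu_{x,r}(g)$. Then $|V_r|\le CM_{Lr}$ for some constants $C$ and $L$, so $\mathbb Ee^{2|V_r|}=1+O(r^m)$. Let $\varphi(u)=(e^u-1)/u$, and let $\varphi_A$ equal $\varphi$ on $[-A,A]$ and be constant on each side of this interval. Then
$$
|u\varphi(u)-u\varphi_A(u)|\le|u|e^{|u|}1_{\{|u|>A\}}\le\delta_A\,(e^{2|u|}-1),
$$
where $\delta_A\to0$ as $A\to\infty$. Apply (3) to $\varphi_A$ and let $A\to\infty$. We obtain $r^{-m}\mathbb E[e^{V_r}-1]\to\mathcal J(g)$. By independence, $v_N^{-1}\log\mathbb Ee^{v_N\eta_N(g)}\to\mathcal J(g)$, and (T3) gives the LDP.

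Conversely, suppose the LDP holds for every bandwidth, and choose a kernel with $\kappa(0)>0$. Since $\mathcal J(t\kappa)=J(t)$, we have $I_x(\eta)\ge J^*(\eta(\kappa))$. So $\widehat\lambda_N=\eta_N(\kappa)$ satisfies the upper bound with rate function $J^*$ for every bandwidth. The proof of Theorem 3(d) shows that $\tau_\kappa=\infty$, and (4) gives $\tau=\infty$. ∎

### A.6. Proof of Theorem 6

(a) Each grain is Lebesgue-null, because $n<d$. For fixed $y$ and $s'$, the set of $\xi'$ with $y\in\xi'+Z(s')$ is therefore null. By Tonelli's theorem and the bound on $\nu_{[2]}$, the expected total $\mathscr H^n$-measure of the pairwise intersections of distinct grains is zero. (This observation is from [20, Lemma 3].) Hence, almost surely,
$$
V_r:=\mu_{x,r}(g)=\sum_{(\xi,s)\in\Phi}y_r(\xi,s),\qquad y_r(\xi,s)=r^{-n}\int_{Z(s)}g\Big(\frac{\xi+z-x}r\Big)\mathscr H^n(dz).
$$
For small $r$, the substitution $\xi=x-z+rw$ gives
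$$
\int|y_r|\,d\tilde\Lambda\le r^m\|g\|_1\int\mathscr H^n(Z(s))f^*(s)\,Q(ds)=O(r^m). \tag{16}
$$

Let $\varphi$ be bounded and Lipschitz, and let $y_{r,i}$ denote the summands of $V_r$. Then
$$
\Big|V_r\varphi(V_r)-\sum_iy_{r,i}\,\varphi(y_{r,i})\Big|\le\operatorname{Lip}(\varphi)\sum_{i\ne j}|y_{r,i}||y_{r,j}| .
$$
By (16) and the bound on $\nu_{[2]}$, the right side has mean $O(r^{2m})$.

By Campbell's formula and the same substitution, $r^{-m}\mathbb E\sum_iy_{r,i}\varphi(y_{r,i})$ equals
$$
\int_{\mathbf S}\int_{Z(s)}\int_{\mathbb R^d}g(w)\,\varphi\big(y_r(x-z+rw,s)\big)f(x-z+rw,s)\,dw\,\mathscr H^n(dz)\,Q(ds).
$$
For $\mathscr H^n$-a.e. $z\in Z(s)$, (1) gives $y_r(x-z+rw,s)\to g_{\pi(z,s)}(w)$, where $\pi(z,s)$ is the tangent space of $Z(s)$ at $z$. Also $f(x-z+rw,s)\to f(x-z,s)$ almost everywhere. The integrand is dominated by $\|\varphi\|_\infty|g(w)|f^*(s)$. This proves (3) with
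$$
\varrho_x(A)=\int_{\mathbf S}\int_{Z(s)}1_A(\pi(z,s))f(x-z,s)\,\mathscr H^n(dz)\,Q(ds).
$$

(b) For $r\le a$, let $u_r(\xi,s)=r^{-n}\mathscr H^n((\xi+Z(s))\cap B_r(x))$. Then $u_r\le\gamma(s)$, so $e^{tu_r}-1\le te^{t\gamma(s)}u_r$. The computation in (16), together with (9), gives
$$\alpha_r:=\int(e^{tu_r}-1)\,d\tilde\Lambda=O(r^m).$$
Since $M_r\le\sum_\Phi u_r$, expanding the product $\prod_\Phi\big(1+(e^{tu_r}-1)\big)$ yields
$$
\mathbb Ee^{tM_r}\le1+\sum_{k\ge1}\frac1{k!}\int(e^{tu_r}-1)^{\otimes k}\,d\nu_{[k]}\le\sum_{k\ge0}\alpha_r^k=1+O(r^m).\qquad∎
$$

### A.7. Proof of Proposition 8

We have $\nu_{[2]}=\mathbb E[W^2]\,\Lambda^{\otimes2}$, so $x$ is regular by Theorem 6(a). We use the notation of Lemma 10 and put $u_N=b/\varepsilon\to\infty$. When $b=v$, we have $q=v$ and $u_N=N$. It therefore suffices to show that (7) and (8) hold if and only if $q=o(H(u_N))$.

Given $W$, the variable $Y$ is a compound Poisson sum with mean $W\,\mathbb EY$, whose jumps are bounded uniformly in $N$. Put $w=W\varepsilon$. For large $N$ and each $\theta>0$,
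$$
\mathbb E[Y|W]\ge\lambda w/2,\qquad\operatorname{Var}(Y|W)\le C\,\mathbb E[Y|W],\qquad\mathbb E[e^{\theta Y}|W]\le e^{C_\theta w}. \tag{17}
$$

*Necessity.* On $\{W>4u_N/\lambda\}$ the conditional mean of $Y$ is at least $2b$. Chebyshev's inequality then gives $\mathbb P(Y>b\mid W)\ge1/2$ for large $N$. Hence $\mathbb P(Y>b)\ge e^{-CH(u_N)}$. On the other hand, (7) implies (14) for every $t>0$. So $q=o(H(u_N))$.

*Sufficiency.* By (17), $\mathbb EY^2=O(\varepsilon)$. Thus $N\mathbb E(Y-b)_+\le N\mathbb EY^2/b=O(v/b)=o(b)$, which is (8).

Since $\mathbb P(Y>K)=o(\varepsilon)$, the Cauchy–Schwarz inequality reduces (7) to the estimate
$$
\mathbb E[\widehat Y^4e^{2th\widehat Y}]=O(\varepsilon)\qquad\text{for each }t>0. \tag{18}
$$
On $\{w\le1\}$, the conditional expectation given $W$ is at most $C\,\mathbb E[e^{3tY}-1|W]\le C'w$. This contributes $O(\varepsilon)$.

On $\{w>1\}$, fix $A\ge1$ with $tA\ge C_{4t}$.

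- If $Y>Aw$, the integrand in (18) is at most $Ce^{4tY-tAw}$, whose conditional mean is at most $C$ by (17).
- If $Y\le Aw$, the integrand is at most $(Aw)^4\exp\{2tAh(w\wedge b)\}$.

For large arguments, $H$ increases and $H(u)/u$ decreases. So on $\{w>1\}$, for large $N$,
$$
h(w\wedge b)=q\min\{W/u_N,1\}\le\frac{q}{H(u_N)}\,H(W)\le\frac{c_1}{4tA}\,H(W).
$$
The total contribution of $\{w>1\}$ is therefore at most
$$C\varepsilon^4\,\mathbb E\big[W^4e^{c_1H(W)/2};\,W>1/\varepsilon\big].$$
This expectation is bounded, by the tail assumption and because $H(u)/\log u\to\infty$. Hence (18) holds. ∎
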